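# A Short Penalty Proof of the Envelope Theorem for Lipschitz Programs

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short proof of the bounds of Morand, Reffett and Tarafdar for the Dini derivatives of the value function of a finite-dimensional Lipschitz program. The feasible sets are nonempty and uniformly compact, and the generalized Mangasarian-Fromovitz condition holds at each optimal solution. Any restriction that binds is written as an explicit constraint. Partial gradients are projections of Clarke's joint gradient, as the original argument requires; with the other customary reading the statement is false. Both bounds follow from one lemma, proved by maximizing a penalized objective over a ball of decisions and a segment of states. The same lemma covers Lipschitz equality constraints, and yields the Lipschitz property of the value function and an estimate of its Clarke gradient.

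## 1 INTRODUCTION

An envelope theorem measures the response of an optimal value to a parameter without tracking the optimal decision. In economic models with kinks or nonconvexities, neither the decision nor its multiplier need be unique, and the value function $V$ need not be differentiable (see Milgrom and Segal [11]). Morand, Reffett and Tarafdar [12, Theorem 8] bound the Dini derivatives of $V$ by generalized gradients of the Lagrangian. They assume locally Lipschitz data, uniformly compact feasible sets and a constraint qualification. The purpose of this paper is to prove that theorem simply.[^1]

The earlier proofs known to us take one of two routes. The first is that of Gauvin and Tolle [8] and Gauvin and Dubeau [7] for smooth programs, and of Auslender [1] and [12] for Lipschitz inequality constraints. One linearizes the program, obtains a good direction by duality, and then restores feasibility. Equality constraints call for an implicit function theorem or, as in Bai and Ye [3], a stability theorem.

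The second route is that of Rockafellar [14] and Clarke [5, Section 6.5]; see also Rockafellar and Wets [15, Theorems 9.13 and 10.13], Bai and Ye [2], and Mao and Ye [9]. One estimates the subgradients and singular subgradients of a function known only to be semicontinuous, and then converts these estimates into bounds on difference quotients. The final deduction is brief, but the work lies in the theorems it quotes. The closest earlier result is in [14], and we do not claim the bounds themselves as new.

The proof below needs neither apparatus. It assumes no multiplier rule and no continuity of $V$, and it never differentiates a function that is not Lipschitz. Besides compactness, it uses three basic properties of Clarke's gradient: the closed graph, the chain rule for a $C^1$ outer function, and Fermat's rule on a convex set.

The idea is to let the state be a decision variable on a short segment. If the value at the far end is too low, a penalized objective attains its maximum before that end. The first order condition there is the desired inequality.

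The ingredients are classical. The quadratic penalty with a localizing term is McShane's [10]. It was developed by Bertsekas and Koksal [4], and by Ye and Zhang [16], who treat Lipschitz programs and their value functions. Maximizing a tilted function along a segment is the device behind mean value theorems such as Zagrodny's [17]. The boundedness of multipliers goes back to Gauvin [6], and reversing the direction to get the upper bound is already done in [12]. Our contribution is to carry out the penalty step and the mean value step in a single maximization, which we have not found in the literature.

[^1]: Theorem numbers and comments refer to the preliminary draft [12]. The authors return to the subject in [13].

## 2 LIPSCHITZ PROGRAMS AND THEIR MULTIPLIERS

Let $A\subset\mathbb R^n$ and $S\subset\mathbb R^m$, and let $F=(f,g,h):A\times S\to\mathbb R\times\mathbb R^p\times\mathbb R^q$ be locally Lipschitz. Either group of constraints may be absent. For a state $u\in S$, put

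$$D(u)=\{a\in A:\ g(a,u)\le 0,\ h(a,u)=0\},\qquad V(u)=\sup_{a\in D(u)}f(a,u),$$

and let $A^*(u)$ be the set of maximizers. We fix a state $s$ in the interior of $S$.

**Assumption.** *For $u$ near $s$, the sets $D(u)$ are nonempty and lie in one compact subset of $A$. The set $A^*(s)$ lies in the interior of $A$.*

The first sentence is uniform compactness. It implies that $A^*(u)$ is nonempty and compact for $u$ near $s$. It also implies that if $u_k\to s$ and $a_k\in D(u_k)$, then a subsequence of $a_k$ converges to a point of $D(s)$.

The second sentence says that any restriction that binds is listed in $g$ or $h$. It is implicit in [12], whose multiplier rule has no term for the boundary of $A$. Without it the theorem fails, since the program $\max\{a: a\in[0,1]\}$ with $g\equiv-1$ has no multiplier.

### 2.1 Optimality conditions

We write $\partial$ for Clarke's generalized gradient or Jacobian in the joint variable $(a,u)$. The properties (P1)–(P4) that we use are stated in Appendix A.

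The symbols $\partial_a$ and $\partial_s$ denote the *projections* of $\partial$ onto the decision and state coordinates. They are not defined in [12], but the proof of Lemma 6 there uses the inclusion $\partial\subset\partial_a\times\partial_s$, which is valid for projections. Section 5.1 shows that the theorem is false in general if one instead freezes a variable before differentiating.

The Lagrangian is $L(\cdot\,;\lambda,\mu)=f-\lambda^Tg-\mu^Th$. For $a^*\in A^*(s)$, the set of Karush-Kuhn-Tucker multipliers is

$$K(a^*,s)=\{(\lambda,\mu):\ \lambda\ge0,\ \ \lambda^Tg(a^*,s)=0,\ \ 0\in\partial_aL(a^*,s;\lambda,\mu)\}.$$

We also put

$$\Theta(a^*)=\{\theta:\ (0,\theta)\in\partial L(a^*,s;\lambda,\mu)\text{ for some }(\lambda,\mu)\in K(a^*,s)\},\qquad \Theta=\bigcup_{a^*\in A^*(s)}\Theta(a^*).$$

Let $\bar g$ consist of the components of $g$ that vanish at $(a^*,s)$.

**Definition 1** *The generalized Mangasarian-Fromovitz constraint qualification (GMFCQ) holds at $a^*$ if there is $y\in\mathbb R^n$ such that every $(\gamma,\upsilon)\in\partial_a(\bar g,h)(a^*,s)$ satisfies $\gamma y<0$ componentwise, $\upsilon y=0$, and $\operatorname{rank}\upsilon=q$.*

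### 2.2 Two consequences of the GMFCQ

The first lemma is the usual passage to the limit in approximate multipliers.

**Lemma 2** *Let the GMFCQ hold at $a^*\in A^*(s)$. Suppose that $z_k\to(a^*,s)$ and*

$$(\eta_k,\theta_k)\in\partial L(z_k;\lambda_k,\mu_k),\qquad \eta_k\to0,$$

*where $\lambda_k\ge0$, and $\lambda_{k,i}=0$ whenever $g_i(z_k)<0$. Then, along a subsequence, $(\lambda_k,\mu_k)$ converges to a point of $K(a^*,s)$ and $\theta_k$ converges to a point of $\Theta(a^*)$.*

**Proof.** By (P2), $(\eta_k,\theta_k)=(1,-\lambda_k,-\mu_k)^TJ_k$ with $J_k\in\partial F(z_k)$. By (P1) we may assume that $J_k\to J\in\partial F(a^*,s)$. For large $k$, the vector $\lambda_k$ vanishes at the indices that are inactive at $(a^*,s)$.

Suppose that $(\lambda_k,\mu_k)$ is unbounded. Divide the formula for $\eta_k$ by $\|(\lambda_k,\mu_k)\|$ and take a limit along a subsequence. This gives a unit vector $(\bar\lambda,\bar\mu)$ with $\bar\lambda\ge0$ and

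$$\bar\lambda^T\gamma+\bar\mu^T\upsilon=0,$$

where $(\gamma,\upsilon)\in\partial_a(\bar g,h)(a^*,s)$ is the corresponding block of $J$. Multiplying by $y$ gives $\bar\lambda=0$. The rank condition then gives $\bar\mu=0$, a contradiction.

Hence $(\lambda_k,\mu_k)\to(\lambda,\mu)$ along a subsequence, with $\lambda\ge0$ and $\lambda^Tg(a^*,s)=0$. Along it, $(\eta_k,\theta_k)$ tends to $(1,-\lambda,-\mu)^TJ$, which belongs to $\partial L(a^*,s;\lambda,\mu)$ by (P2). ■

The second lemma carries the whole argument. It says that if the value can fall short of a nearly optimal payoff at the rate $c$, then some multiplier accounts for that rate.

**Lemma 3** *Let the GMFCQ hold at $a^*\in A^*(s)$, and let $c\in\mathbb R$. Suppose that $(a_k,s_k)\to(a^*,s)$ with $a_k\in D(s_k)$, that $t_k\to0^+$, and that $x_k\to x$ with $\|x_k\|=1$. If*

$$V(s_k+t_kx_k)<f(a_k,s_k)+ct_k\quad\text{for all }k,\tag{1}$$

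*then $\theta\cdot x\le c$ for some $\theta\in\Theta(a^*)$.*

**Proof.** Let $B$ be a closed ball centered at $a^*$ and contained in the interior of $A$. We consider only large $k$, so that $a_k\in B$. Write $s_k'=s_k+t_kx_k$ and $P=\frac12(\|g^+\|^2+\|h\|^2)$, where $g^+$ is the componentwise positive part of $g$. Define

$$\Phi_k(a,u)=f(a,u)-c\,x_k\cdot(u-s_k)-\|a-a_k\|^2-r_kP(a,u).$$

Here $r_k\ge k$ is chosen so large that

$$\Phi_k(a,s_k')<f(a_k,s_k)=\Phi_k(a_k,s_k)\quad\text{for all }a\in B.\tag{2}$$

Such a choice is possible. Indeed, (2) can fail only on the compact set $\{a\in B: f(a,s_k')-ct_k\ge f(a_k,s_k)\}$. By (1) this set contains no point of $D(s_k')$, so $P(\cdot,s_k')$ is bounded away from zero on it.

Let $z_k=(b_k,u_k)$ maximize $\Phi_k$ over $B\times[s_k,s_k']$. Then $u_k\to s$, and $u_k\ne s_k'$ by (2). Comparison with $(a_k,s_k)$ gives

$$\|b_k-a_k\|^2+r_kP(z_k)\le f(z_k)-f(a_k,s_k)+|c|t_k.$$

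The right side is bounded and $r_k\to\infty$, so every cluster point $b$ of $b_k$ lies in $D(s)$. The same inequality then gives $\|b-a^*\|^2\le f(b,s)-f(a^*,s)\le0$. Thus $b_k\to a^*$, and $b_k$ is eventually interior to $B$.

Put $\lambda_k=r_kg^+(z_k)$ and $\mu_k=r_kh(z_k)$. Since $P$ is a $C^1$ function of $(g,h)$, property (P2) gives

$$\partial\Phi_k(z_k)=\partial L(z_k;\lambda_k,\mu_k)-\big(2(b_k-a_k),\,c\,x_k\big).$$

Without leaving $B\times[s_k,s_k']$, we can move $b_k$ in every direction and $u_k$ in the direction $x_k$. Fermat's rule (P3) therefore gives $(\eta_k,\theta_k)\in\partial L(z_k;\lambda_k,\mu_k)$ with

$$\eta_k=2(b_k-a_k)\to0\qquad\text{and}\qquad\theta_k\cdot x_k\le c.$$

By Lemma 2, a subsequence of $\theta_k$ converges to some $\theta\in\Theta(a^*)$, and $\theta\cdot x\le c$. ■

## 3 BOUNDS FOR THE DINI DERIVATIVES

### 3.1 Main result

The lower and upper Dini derivatives are

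$$D_+V(s;x)=\liminf_{t\to0^+}\frac{V(s+tx)-V(s)}t,\qquad D^+V(s;x)=\limsup_{t\to0^+}\frac{V(s+tx)-V(s)}t.$$

For the lower bound we apply Lemma 3 moving away from $s$. For the upper bound we apply it moving back to $s$.

**Theorem 4** *Under the Assumption, let the GMFCQ hold at every point of $A^*(s)$. Then for every $x\in\mathbb R^m$:*

*(i) for every $a^*\in A^*(s)$,*

$$-\infty<\min_{(\lambda,\mu)\in K(a^*,s)}\ \min_{\theta\in\partial_sL(a^*,s;\lambda,\mu)}\theta\cdot x\ \le\ \min_{\theta\in\Theta(a^*)}\theta\cdot x\ \le\ D_+V(s;x);$$

*(ii)*

$$D^+V(s;x)\ \le\ \max_{\theta\in\Theta}\theta\cdot x\ \le\ \max_{a^*\in A^*(s)}\ \max_{(\lambda,\mu)\in K(a^*,s)}\ \max_{\theta\in\partial_sL(a^*,s;\lambda,\mu)}\theta\cdot x<+\infty.$$

*All these extrema are attained.*

**Proof.** Since $A^*(s)$ is compact, Lemma 2 with $\eta_k=0$ shows that each $\Theta(a^*)$, the set $\Theta$, and the graph of $K(\cdot,s)$ over $A^*(s)$ are compact. By (P1) and (P2), so is the set of $(a^*,\lambda,\mu,\theta)$ with $(a^*,\lambda,\mu)$ in that graph and $\theta\in\partial_sL(a^*,s;\lambda,\mu)$. Moreover, $(0,\theta)\in\partial L$ implies $\theta\in\partial_sL$.

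It therefore suffices to prove the two inequalities that involve $V$, and to show that each $\Theta(a^*)$ is nonempty. By homogeneity we may take $\|x\|=1$.

(i) Let $c>D_+V(s;x)$. There are $t_k\to0^+$ with $V(s+t_kx)<f(a^*,s)+ct_k$. Lemma 3, with $(a_k,s_k)=(a^*,s)$ and $x_k=x$, gives $\theta\in\Theta(a^*)$ with $\theta\cdot x\le c$. Hence $\inf_{\Theta(a^*)}\theta\cdot x\le D_+V(s;x)$.

(ii) Let $c<D^+V(s;x)$. There are $t_k\to0^+$, states $s_k=s+t_kx$ and points $a_k\in A^*(s_k)$ with

$$V(s_k-t_kx)=V(s)<f(a_k,s_k)-ct_k.$$

Along a subsequence $a_k\to a^*\in D(s)$. The inequality gives $f(a^*,s)\ge V(s)$, so $a^*\in A^*(s)$. Lemma 3, with $-x$ and $-c$ in place of $x$ and $c$, gives $\theta\in\Theta(a^*)$ with $\theta\cdot x\ge c$. Hence $D^+V(s;x)\le\sup_\Theta\theta\cdot x<+\infty$.

In particular $D_+V(s;x)<+\infty$, so the argument for (i) shows that every $\Theta(a^*)$ is nonempty. ■

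### 3.2 Consequences

With no equality constraints, the outer bounds in Theorem 4 are Theorem 8 of [12]. With smooth equality constraints they are its Theorem 26, whose upper bound is to be read with a maximum over the optimal solutions. Here $h$ need only be locally Lipschitz. When the two bounds meet, we obtain a directional derivative.

**Corollary 5** *Under the hypotheses of Theorem 4, suppose that $F$ is $C^1$ and that each $K(a^*,s)$ is a single point $(\lambda(a^*),\mu(a^*))$. Then*

$$V'(s;x)=\max_{a^*\in A^*(s)}\nabla_sL(a^*,s;\lambda(a^*),\mu(a^*))\cdot x.$$

**Proof.** Apply (i) at a point $a^*$ that attains the maximum in (ii). ■

## 4 LIPSCHITZ CONTINUITY OF THE VALUE FUNCTION

Lemma 3 allows both ends of the segment to move. For this reason it also gives Theorem 13 and Corollary 14 of [12], with no need to propagate the GMFCQ to nearby states.

**Theorem 6** *Under the hypotheses of Theorem 4, $V$ is Lipschitz near $s$ with any constant $\kappa>\max_{\theta\in\Theta}\|\theta\|$, and*

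$$\partial V(s)\subset\operatorname{co}\Theta\subset\operatorname{co}\bigcup_{a^*\in A^*(s)}\ \bigcup_{(\lambda,\mu)\in K(a^*,s)}\partial_sL(a^*,s;\lambda,\mu).$$

**Proof.** First, $V(u)\ge V(s)-\kappa\|u-s\|$ for $u$ near $s$. Otherwise, write a violating sequence as $s+t_kx_k$, with unit vectors $x_k\to x$ along a subsequence. Lemma 3, with $(a_k,s_k)=(a^*,s)$ for any $a^*\in A^*(s)$, gives $\theta\in\Theta$ with $\theta\cdot x\le-\kappa$. This contradicts the choice of $\kappa$.

It follows that if $s_k\to s$ and $a_k\in A^*(s_k)$, then a subsequence of $a_k$ converges to a point of $A^*(s)$. So for any $s_k\to s$, $t_k\to0^+$ and unit vectors $x_k\to x$, Lemma 3 gives

$$V(s_k+t_kx_k)<V(s_k)+ct_k\ \text{ for all }k\quad\Longrightarrow\quad\min_{\theta\in\Theta}\theta\cdot x\le c.\tag{3}$$

If $V$ were $\kappa$-Lipschitz on no neighborhood of $s$, we could order pairs of violating states and pass to a subsequence so that the premise of (3) held with $c=-\kappa$. This is again impossible.

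Finally, (3) with $x_k=x$ and (P4) give $\min_\Theta\theta\cdot x\le\min_{\zeta\in\partial V(s)}\zeta\cdot x$ for every unit vector $x$. Since $\operatorname{co}\Theta$ is compact and convex, it contains $\partial V(s)$. ■

## 5 TWO EXAMPLES

In both examples $A=S=\mathbb R$ and $s=0$.

### 5.1 The meaning of the partial gradients

One might read $\partial_aL$ and $\partial_sL$ as the Clarke gradients of the sections $L(\cdot,s)$ and $L(a^*,\cdot)$. The outer bounds can then fail. Take

$$f(a,u)=\max\{0,\min\{a,u\}\}-a^2,\qquad g(a,u)=a^2-1.$$

Since $f(a,0)=-a^2$, the only optimal solution is $a^*=0$. The constraint is inactive there, so the GMFCQ holds. Since $f(0,u)=0$ for all $u$, the upper bound computed from sections is $0$. But $V(u)=u-u^2$ for $0\le u\le\frac12$, so $D^+V(0;1)=1$.

The joint gradient $\partial f(0,0)$ is the triangle with vertices $(0,0)$, $(1,0)$ and $(0,1)$. Thus $\Theta=[0,1]$, and Theorem 4(ii) holds with equality for $x=1$.

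Nothing is lost by using projections. The gradient of a section is always contained in the corresponding projection [5, Proposition 2.3.16]. By (P2), the GMFCQ and the outer bounds depend only on gradients of linear combinations of $f$, $\bar g$ and $h$. So if the inclusion $\partial\subset\partial_a\times\partial_s$ used in [12] does hold for sections of $(f,\bar g,h)$ at the optimal solutions, the two readings agree, and Theorem 4 holds in both.

### 5.2 Why we do not look for a feasible direction

Let $\varphi(a)=\max\{a,2a\}$, and maximize $\varphi(a)$ subject to $\varphi(a)-u\le0$ and $-1-a\le0$. The GMFCQ holds at $a^*=0$ with $y=-1$. The active constraint has the unique multiplier $1$, so $\Theta=\{1\}$. Theorem 4 gives $V'(0;1)=1$, in agreement with $V(u)=u$.

Lemma 6 of [12] asks for one direction that works for all generalized gradients at once. For $x=1$ and a given $\varepsilon>0$, this means a number $\bar y$ with

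$$\zeta\bar y-1<0\quad\text{and}\quad\zeta\bar y>1-\varepsilon\qquad\text{for all }\zeta\in[1,2].$$

No such number exists when $\varepsilon\le\frac12$. That lemma therefore fails as stated, although the theorem it serves is true. The penalty avoids the difficulty because it differentiates the Lagrangian as a whole.

## 6 APPENDIX A: Tools from Nonsmooth Calculus

Let $G$ be a locally Lipschitz map from an open subset of $\mathbb R^N$ to $\mathbb R^d$. Its generalized Jacobian $\partial G(z)$ is the convex hull of the limits of $\nabla G(z_k)$, as $z_k\to z$ through points of differentiability. For $d=1$ it is the generalized gradient. By this definition, deleting rows from an element of $\partial G(z)$ gives an element of the generalized Jacobian of the remaining components.

The following facts are in Clarke [5]. In them, $\phi$ is real-valued and locally Lipschitz.

**(P1)** The correspondence $\partial G$ has nonempty compact convex values, is locally bounded, and has a closed graph (Proposition 2.6.2).

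**(P2)** If $\Psi:\mathbb R^d\to\mathbb R$ is $C^1$, then $\partial(\Psi\circ G)(z)=\nabla\Psi(G(z))^T\partial G(z)$ (Theorem 2.6.6). If $\psi$ is $C^1$, then $\partial(\phi+\psi)(z)=\partial\phi(z)+\nabla\psi(z)$ (Proposition 2.3.3 and its Corollary 1).

**(P3)** If $z$ maximizes $\phi$ over a convex set $Q$, then some $\xi\in\partial\phi(z)$ satisfies $\xi\cdot(z'-z)\le0$ for all $z'\in Q$ (the Corollary to Proposition 2.4.3, and Proposition 2.4.4).

**(P4)** For every direction $x$,

$$\min_{\zeta\in\partial\phi(z)}\zeta\cdot x=\liminf_{z'\to z,\ t\to0^+}\frac{\phi(z'+tx)-\phi(z')}{t}$$

(Propositions 2.1.1 and 2.1.2). This is used only in Theorem 6.

## References

[1] A. Auslender, Differential stability in non convex and non differentiable programming, Math. Programming Stud. 10 (1979) 29-41.

[2] K. Bai, J.J. Ye, Directional subdifferential of the value function, arXiv:2211.12597, 2022.

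[3] K. Bai, J.J. Ye, Directional derivative of the value function for parametric set-constrained optimization problems, arXiv:2311.03604, 2023.

[4] D.P. Bertsekas, A.E. Koksal, Enhanced optimality conditions and exact penalty functions, Proceedings of the Allerton Conference, 2000.

[5] F.H. Clarke, Optimization and Nonsmooth Analysis, Wiley, 1983.

[6] J. Gauvin, A necessary and sufficient regularity condition to have bounded multipliers in nonconvex programming, Math. Programming 12 (1977) 136-138.

[7] J. Gauvin, F. Dubeau, Differential properties of the marginal function in mathematical programming, Math. Programming Stud. 19 (1982) 101-119.

[8] J. Gauvin, J.W. Tolle, Differential stability in nonlinear programming, SIAM J. Control Optim. 15 (1977) 294-311.

[9] W. Mao, J.J. Ye, Directional subdifferentials of the value function in Asplund spaces, arXiv:2608.20241, 2026.

[10] E.J. McShane, The Lagrange multiplier rule, Amer. Math. Monthly 80 (1973) 922-925.

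[11] P. Milgrom, I. Segal, Envelope theorems for arbitrary choice sets, Econometrica 70 (2002) 583-601.

[12] O. Morand, K. Reffett, S. Tarafdar, A generalized approach to envelope theorems, preliminary manuscript, August 2012.

[13] O. Morand, K. Reffett, S. Tarafdar, Generalized envelope theorems: applications to dynamic programming, J. Optim. Theory Appl. (2018), doi:10.1007/s10957-018-1241-5.

[14] R.T. Rockafellar, Lagrange multipliers and subderivatives of optimal value functions in nonlinear programming, Math. Programming Stud. 17 (1982) 28-66.

[15] R.T. Rockafellar, R.J-B Wets, Variational Analysis, Springer, 1998.

[16] J.J. Ye, J. Zhang, Enhanced Karush-Kuhn-Tucker condition and weaker constraint qualifications, Math. Programming 139 (2013) 353-381.

[17] D. Zagrodny, Approximate mean value theorem for upper subderivatives, Nonlinear Anal. 12 (1988) 1413-1428.
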